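# On identification in a nonlinear interface problem described by hemivariational inequalities with nonunique states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded nonlinear body is embedded in a known infinite linear medium in $\mathbb R^3$. One part of the interface is bonded, and the rest obeys a nonmonotone set-valued friction law. We treat the scalar problem and Hencky elasticity. No smallness condition is imposed, so a control may produce many states. For a dense set of controls acting in a remote ball, one arbitrary state per control is observed in a remote ball. We assume a Lipschitz interface that is $C^2$ near almost every point, a connected exterior, a homogeneous isotropic $C^1$ material law that is Lipschitz and strongly monotone, and the usual growth and sign conditions on the friction law.

Firstly, these data determine the slip zone and the whole material law. They also determine the body, unless it consists of the exterior material. Secondly, two friction laws can produce the same data if and only if their generalized gradients intersect for every slip at almost every point of the slip zone. In particular, a friction law with merely measurable dependence on position is determined among laws that are piecewise continuous or one-sided Lipschitz with any constant. Thirdly, for known geometry and a compact class of laws with a common one-sided Lipschitz constant, optimal control reconstructions from finitely many noisy experiments converge to the true laws as the number of experiments grows and the noise vanishes.

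## 1 Introduction

Hemivariational inequalities (HVIs) go back to Panagiotopoulos [22] and describe, among other things, contact with nonmonotone friction. For their optimal control see [13, 24]. Gwinner [11], continuing [5], studied an HVI that couples a nonlinear equation in a bounded domain with the Laplace equation in its exterior. It is a scalar model for faults and for structures buried in soil. Under a smallness condition, which makes the state unique, he proved stability of the state and existence of optimal controls.

In these applications the interface is hidden and its friction law is unknown. Identification in variational and hemivariational inequalities is commonly posed as an optimal control problem, for which one proves that a minimizer exists, see e.g. [12, 20]. This leaves open whether the minimizer is the true model. The question is hardest when smallness fails. An experiment then shows just one of several equilibria, and the observer cannot tell which. The survey [26] calls such measurements hidden-branch data and raises the problem of recovering coefficients from them.

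We solve this problem for the interface model of [11] in three dimensions, and for its elastic counterpart, under the assumptions of Section 2.2. Call two models indistinguishable if, for a dense set of remote controls, *some* state of the first agrees with *some* state of the second in a remote ball. Theorem 1 characterizes such pairs. They have the same material law and the same slip zone, they have the same body if its material differs from the exterior one, and their friction laws intersect. The observed states need not be stable, minimize the energy, or depend continuously on the control.

The closest earlier results treat the unknowns separately. Inclusions in linear media were determined by Isakov [15] and, in elasticity, by Ikehata, Nakamura and Tanuma [14]. For cracks see [9], and for faults with prescribed slip see [2]. Quasilinear laws in a known domain have been recovered from a single-valued Dirichlet-to-Neumann map by linearization at constant or small solutions [4, 16, 19, 21]. A nonlinear corrosion law on a known boundary is recovered in [1], and a Tresca coefficient on a known surface in [3, 7]. A Signorini obstacle is determined in [8]. Several of these works need far fewer measurements than we do, allow inhomogeneous media, or give stability estimates. To our knowledge, none recovers geometry, a nonlinear material law and a set-valued friction law together, or does so from arbitrarily selected states.

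Our proof uses Runge approximation [18], Isakov's approach to an unknown inclusion from the outside [15], and boundary determination by concentrated data as in [17, 23]. The new difficulty is that the response to a concentrated load is superposed on an unknown background, which may change with the load. The observations therefore cannot be linearized. We apply many concentrated loads at once and obtain, by a counting argument, a half-space limit with a constant background strain. We then show that the strains at which the two half-space problems agree fill the whole strain space. For the friction law we impose slips that are independent random variables on the interface. This is related to dither in nonlinear control [25].

The paper is organized as follows. Section 2 describes the interface problem and its states. Section 3 moves the controls up to the interface and detects slip. Section 4 recovers the material law from a half-space problem. Section 5 proves the identification theorem, and Section 6 applies it to an optimal control problem. Section 7 gives some conclusions.

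## 2 Some preliminaries, the interface problem, and its states

### 2.1 Some preliminaries

For a locally Lipschitz function $j$ on a Euclidean space, $j^0(s;\cdot)$ and $\partial j(s)$ denote Clarke's generalized directional derivative and generalized gradient [6]. The set $\partial j(s)$ is nonempty, compact and convex, with support function $j^0(s;\cdot)$. The map $\partial j$ is locally bounded and has closed graph, and $j^0$ is upper semicontinuous.

We treat two cases together. Functions take values in $\mathbb R^N$, and their strains $Du$ lie in a space $\mathbb M\subset\mathbb R^{N\times3}$. A *material law* is a map $a:\mathbb M\to\mathbb M$ of the following form.

* **(S)** $N=1$, $\mathbb M=\mathbb R^{1\times3}$, $Du=\nabla u$, and $a(e)=p(|e|)e$.
* **(E)** $N=3$, $\mathbb M$ consists of the symmetric matrices, $Du=\frac12(\nabla u+\nabla u^T)$, and $a(e)=\kappa(\operatorname{tr}e)I+p(|e^D|)e^D$. Here $\kappa>0$ and $e^D$ is the trace-free part of $e$.

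In both cases $p\in C^1[0,\infty)$ and
$$0<c_1\le (tp(t))'\le c_2\qquad(t\ge0).\tag{2.1}$$
Thus $a$ is $C^1$, Lipschitz continuous and strongly monotone, and $a'(e)$ is symmetric. We fix once and for all an exterior law $a_0$ with constant $p$, and write $Lu=-\operatorname{div}a_0(Du)$.

A dot denotes the Euclidean product of vectors or matrices. The orthogonal projection of $c\otimes\nu$ onto $\mathbb M$ is written $c\odot\nu$.

### 2.2 The interface problem – strong formulation

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with boundary $\Gamma$, outer normal $n$, and connected exterior $\Omega^c=\mathbb R^3\setminus\overline\Omega$. Let $\Gamma_s,\Gamma_t\subset\Gamma$ be nonempty, disjoint and relatively open. A point of $\Gamma_s\cup\Gamma_t$ is *regular* if $\Gamma$ is $C^2$ near it. We assume that almost every point of $\Gamma$ is regular. Polyhedra are thus allowed.

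Put $A(x,\cdot)=a$ in $\Omega$ and $A(x,\cdot)=a_0$ in $\Omega^c$. The jump $[u]$ is the exterior trace minus the interior trace. It is required to lie in a space $T(x)$. We take either $T(x)=\mathbb R^N$ throughout or, in case (E), $T(x)=n(x)^\perp$ throughout. The second choice is bilateral frictional contact. Let $P(x)$ be the orthogonal projection onto $T(x)$.

The superpotential $j(x,\cdot):T(x)\to\mathbb R$ is locally Lipschitz with $j(x,0)=0$, and $x\mapsto j(x,P(x)s)$ is measurable on $\Gamma_s$ for every $s$. As in [11] we require
$$|\eta|\le c_3(1+|s|),\qquad \eta\cdot s\ge-c_3|s|\qquad\text{for all }\eta\in\partial j(x,s).\tag{2.2}$$
We call $(\Omega,\Gamma_s,\Gamma_t,a,j)$ a *model*.

For a control $f$ supported in $\Omega^c$, the interface problem asks for a function $u$, decaying at infinity, whose traction $A(x,Du)n$ is continuous across $\Gamma$ and which satisfies
$$\begin{aligned}
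-\operatorname{div}A(x,Du)&=f&&\text{in }\mathbb R^3\setminus\Gamma,\\
[u]&=0&&\text{on }\Gamma_t,\\
[u]\in T,\qquad P\,A(x,Du)n&\in\partial j(x,[u])&&\text{on }\Gamma_s.
\end{aligned}$$
In case (S) with $a_0(e)=e$ this is the problem of [11], with zero interior and transmission data and with the control placed in the exterior.

### 2.3 The HVI formulation – existence and compactness

Let $W=\{u\in L^6(\mathbb R^3;\mathbb R^N):\nabla u\in L^2\}$. Test functions are dense in $W$, and $\|Du\|_{L^2}$ is a Hilbert norm on it by the inequalities of Korn and Sobolev. Put
$$X=\{y\in L^2(\Gamma_s;\mathbb R^N):y(x)\in T(x)\text{ a.e.}\}.$$
Let $V$ consist of all $u\in L^6(\mathbb R^3;\mathbb R^N)$ with square integrable gradient in $\Omega$ and in $\Omega^c$, such that $[u]=0$ on $\Gamma_t$ and $\gamma u:=[u]|_{\Gamma_s}\in X$. Derivatives of such functions are taken on each side separately. Note that
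$$W\subset\ker\gamma\subset V\subset H^1_{loc}(\mathbb R^3\setminus\overline{\Gamma_s}).$$

A cut-off and Korn's second inequality give
$$\|u\|_{L^6}+\|\nabla u\|_{L^2}\le C(\|Du\|_{L^2}+\|u\|_{L^2(B)})$$
for a large ball $B$. If $Du=0$, then $u$ vanishes in $\Omega^c$, hence on $\Gamma_t$, hence in $\Omega$. By Rellich's theorem the last term can therefore be dropped. So $\|u\|_V=\|Du\|_{L^2}$ is a Hilbert norm, and $\gamma:V\to X$ is compact.

The operator $\mathcal A:V\to V^*$ given by $\langle\mathcal Au,\varphi\rangle=\int A(x,Du)\cdot D\varphi$ is Lipschitz continuous and strongly monotone. A *state* for $\lambda\in V^*$ is a solution $u\in V$ of the HVI
$$\langle\mathcal Au-\lambda,\varphi\rangle+\int_{\Gamma_s}j^0(x,\gamma u;\gamma\varphi)\ge0\qquad\forall\varphi\in V.\tag{2.3}$$
We write $\mathcal S(\lambda)$ for the set of states. By the Hahn–Banach theorem and localization, (2.3) holds if and only if there is a multiplier $\sigma\in X$ with
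$$\mathcal Au+\gamma^*\sigma=\lambda,\qquad\sigma\in\partial j(\cdot,\gamma u)\quad\text{a.e.}\tag{2.4}$$

States always exist. Indeed, (2.2) gives $j(x,s)\ge-c_3|s|$, so the potential energy is coercive. It is weakly lower semicontinuous because $\gamma$ is compact. Its minimizers satisfy (2.4), since the generalized gradient of $J(y)=\int_{\Gamma_s}j(x,y)$ consists of selections of $\partial j(\cdot,y)$, see [6, Theorem 2.7.5].

Fatou's lemma and the upper semicontinuity of $j^0$ give the closedness property
$$y_k\to y,\quad\sigma_k\rightharpoonup\sigma\text{ in }X,\quad\sigma_k\in\partial j(\cdot,y_k)\quad\Longrightarrow\quad\sigma\in\partial j(\cdot,y).\tag{2.5}$$

**Lemma 1.** *Let $h_k\in X$, and suppose that $\mathcal Az_k+\gamma^*\sigma_k=\lambda_k$ and $\sigma_k\in\partial j(\cdot,h_k+\gamma z_k)$. Then*
$$\|z_k\|_V+\|\sigma_k\|_X\le C(1+\|\lambda_k\|_{V^*}+\|h_k\|_X).$$
*If $h_k$ is bounded and $\lambda_k\to\lambda$, then a subsequence of $z_k$ converges strongly in $V$. If moreover $h_k=0$, its limit lies in $\mathcal S(\lambda)$.*

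**Proof.** By (2.2),
$$\sigma_k\cdot\gamma z_k=\sigma_k\cdot(h_k+\gamma z_k)-\sigma_k\cdot h_k\ge-C(1+|h_k|)(1+|h_k|+|\gamma z_k|).$$
Testing with $z_k$ gives the bound. Along a subsequence $\sigma_k\rightharpoonup\sigma$. Since $\gamma^*$ is compact, $z_k=\mathcal A^{-1}(\lambda_k-\gamma^*\sigma_k)$ converges strongly. The last claim follows from (2.5). ∎

## 3 From remote controls to loads at the interface

Consider two models, indexed by $i=1,2$, that belong to the same case and have the same kind of space $T$. Let $\omega,\omega'$ be open balls whose closures lie in the unbounded component of $\mathbb R^3\setminus(\overline{\Omega_1}\cup\overline{\Omega_2})$.

**Definition.** The models are *indistinguishable* if for every $f$ in some dense subset of $L^2(\omega;\mathbb R^N)$ there are $u^i\in\mathcal S_i(f)$ with $u^1=u^2$ in $\omega'$.

We assume this throughout Sections 3 and 4. Put
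$$K_i=\overline{\Omega_i}\ \text{ if }a_i\ne a_0,\qquad K_i=\overline{\Gamma_{s,i}}\ \text{ if }a_i=a_0.$$
The complement of $K_i$ is connected; in the second case this uses $\Gamma_{t,i}\neq\emptyset$. In this complement $A_i=a_0$, and functions in $V_i$ do not jump. Let $G$ be the unbounded component of $\mathbb R^3\setminus(K_1\cup K_2)$. For $F\in L^2(G;\mathbb R^{N\times3})$ define the load $\lambda_F(\varphi)=\int_GF\cdot\nabla\varphi$.

**Lemma 2.** *For every such $F$ there are $u^i\in\mathcal S_i(\lambda_F)$ with $u^1=u^2$ in $G$.*

**Proof.** Let $\mathcal C\subset V_1^*\times V_2^*$ be the set of pairs of loads that have states agreeing in $G$. It is closed by Lemma 1. We identify a load acting on both models with the corresponding pair. The states in the definition satisfy $L(u^1-u^2)=0$ in $G$, so they agree in $G$ by analyticity. Hence $L^2(\omega)\subset\mathcal C$.

Let $f\in C_c^\infty(G)$. Choose a compact connected set $Y\subset G$ containing $\omega$ and $\operatorname{supp}f$. Choose a bounded open set $O\supset\mathbb R^3\setminus G$ with $\overline O\cap Y=\emptyset$. Denote by $U_g\in W$ the solution of $LU_g=g$.

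If $h\in L^2(O)$ is orthogonal to $U_g$ for all $g\in C_c^\infty(\omega)$, then $U_h=0$ in $\omega$. By analyticity $U_h=0$ near $Y$, so $\int h\cdot U_f=\int U_h\cdot f=0$. Thus there are $g_k\in C_c^\infty(\omega)$ with $y_k:=U_f-U_{g_k}\to0$ in $L^2(O)$. As $Ly_k=0$ in $O$, all derivatives converge locally uniformly there.

Take $\chi\in C_c^\infty(O)$ equal to $1$ near $\mathbb R^3\setminus G$. Adding $(1-\chi)y_k$ to both states for $g_k$ shows that $f-L(\chi y_k)\in\mathcal C$. In the limit, $f\in\mathcal C$.

Finally, if $(\varphi_1,\varphi_2)\in V_1\times V_2$ annihilates $C_c^\infty(G)$, then $\varphi_1+\varphi_2=0$ in $G$. So it annihilates $\lambda_F$ too. Hence $\lambda_F$ lies in the closure of $C_c^\infty(G)$, and therefore in $\mathcal C$. ∎

These loads can shift the argument of the friction law. Let $\psi\in V_1$ with $D\psi=0$ a.e. outside $G$, and put $F=a_0(D\psi)$. If $u\in\mathcal S_1(\lambda_F)$ has multiplier $\sigma$, then by linearity of $a_0$ the function $z=u-\psi$ satisfies
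$$\mathcal A_1z+\gamma_1^*\sigma=0,\qquad\sigma\in\partial j_1(\cdot,\gamma_1\psi+\gamma_1z).\tag{3.1}$$

**Proposition 1.** *Let $x_0$ be a regular point of $\Gamma_{s,1}$. Suppose that near $x_0$ one of the two sides of $\Gamma_1$ lies in $G$. Then $x_0\in\overline{\Gamma_{s,2}}$.*

**Proof.** Suppose not. Take a small ball $B$ about $x_0$ that misses $\overline{\Gamma_{s,2}}$ and is split by $\Gamma_{s,1}$ into Lipschitz domains $B^+\subset G$ and $B^-$. Choose a $C^1$ field $\tau$ on $B$ with $\tau(x_0)\ne0$ and $\tau\in T$ on $\Gamma_1$. For a scalar test function $\chi$ with $\chi(0)=1$ and for large $k$, put
$$\psi_k=k^{1/2}\chi(k(x-x_0))\,\tau\quad\text{in }B^+,\qquad\psi_k=0\quad\text{elsewhere}.$$
These functions are bounded in $V_1$. Their traces from $B^+$ tend to zero almost everywhere, but their norms in $L^4(\Gamma_1\cap B)$ stay away from zero.

Let $u_k^i$ be the states of Lemma 2 for $F_k=a_0(D\psi_k)$. By (3.1) and Lemma 1 we may assume that $z_k=u_k^1-\psi_k$ converges in $V_1$. The functions $u_k^2$ are bounded in $H^1(B)$, so we may assume that they converge in $L^2(B)$. Since $u_k^2=\psi_k+z_k$ in $B^+$, the second state equation gives
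$$\int_{B^-}A_2(x,Du_k^2)\cdot D\varphi=-\int_{B^+}a_0(Dz_k)\cdot D\varphi\qquad\forall\varphi\in H_0^1(B).$$
Subtract these identities for two indices $k,l$. Test with $\eta^2(u_k^2-u_l^2)$, where $\eta\in C_c^\infty(B)$ equals $1$ near $x_0$. Strong monotonicity yields
$$\int_{B^-}\eta^2|D(u_k^2-u_l^2)|^2\le C\big(\|u_k^2-u_l^2\|_{L^2(B)}+\|z_k-z_l\|_{V_1}\big)\to0.$$
By Korn's inequality, $\eta u_k^2$ converges in $H^1(B^-)$. Its trace therefore converges in $L^4(\Gamma_1\cap B)$. As $u_k^2$ does not jump in $B$, this is also the trace of $\psi_k+\eta z_k$ from $B^+$. So the traces of $\psi_k$ converge in $L^4$, a contradiction. ∎

## 4 A half-space problem and the material law

### 4.1 Responses in the half-space problem

Write $\mathbb R^3_\pm=\{\pm x_3>0\}$ and $\nu=(0,0,1)^T$. Fields $F\in L^2(\mathbb R^3_+;\mathbb R^{N\times3})$ are extended by zero. For a material law $b$ and $e\in\mathbb M$, let $z(b,e,F)\in W$ be the unique solution of the strongly monotone problem
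$$\int_{\mathbb R^3_-}\big(b(e+Dz)-b(e)\big)\cdot D\varphi+\int_{\mathbb R^3_+}a_0(Dz)\cdot D\varphi=\int F\cdot\nabla\varphi\qquad\forall\varphi\in W.\tag{4.1}$$
For $\mathsf C=b'(e)$, let $w(\mathsf C,F)\in W$ solve the linear problem in which $\mathsf CDz$ replaces $b(e+Dz)-b(e)$.

**Lemma 3.**

(a) *$z(b,e,F)$ is continuous in $e$, and Lipschitz continuous in $F$ uniformly in $e$. Moreover $\varepsilon^{-1}z(b,e,\varepsilon F)\to w(b'(e),F)$ in $W$ as $\varepsilon\to0$.*

(b) *If $F\in H^1(\mathbb R^3_+)$, then $\|\nabla^2z(b,e,F)\|_{L^2(\mathbb R^3_\pm)}\le C\|\nabla F\|_{L^2(\mathbb R^3_+)}$.*

(c) *Let a $C^2$ graph through the centre split a ball $B$. Let $v\in H^1(B)$ solve $\operatorname{div}A(x,Dv)=0$ in $B$, with $A=b$ on one side and $A=a_0$ on the other. Then the $H^2$ norms of $v$ on the two sides of a smaller concentric ball are at most $C\|v\|_{H^1(B)}$.*

**Proof.** (a) By strong monotonicity, the distance from a function to the solution is bounded by a constant times its residual. This gives the Lipschitz bound. For the other two claims, insert the asserted limit and use dominated convergence.

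(b) The problem is invariant under tangential translations. So (a) bounds $\partial_1\nabla z$ and $\partial_2\nabla z$ in $L^2$. Let $S$ be the stress in (4.1), that is, $b(e+Dz)-b(e)$ below and $a_0(Dz)$ above. Its tangential derivatives are bounded in $L^2$. The equation $\operatorname{div}S=\operatorname{div}F$ then bounds $\partial_3(S\nu)$ in each half-space. The maps $c\mapsto b(\tilde e+c\odot\nu)\nu$ are strongly monotone on $\mathbb R^N$, uniformly in $\tilde e$, and the same holds for $a_0$. Hence $\partial_3z$ is a Lipschitz function of $(S\nu,\partial_1z,\partial_2z)$ on each side, and the bound follows.

(c) Flatten the graph $x_3=\vartheta(x')$ by $y=(x',x_3-\vartheta(x'))$. The new flux jumps only across $y_3=0$ and is Lipschitz in $y'$, with constant $C|\nabla v|$. Test with $\delta_{-h}(\eta^2\delta_hv)$, where $\delta_h$ is a difference quotient in $y_1$ or $y_2$ and $\eta$ is a cut-off. Strong monotonicity and Korn's inequality for $\eta\delta_hv$, applied in the original variables, bound the tangential derivatives of $\nabla v$. The remaining derivative is recovered from the traction as in (b). ∎

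**Lemma 4.** *Let $\mathsf C=b'(e)$.*

(a) *Every $w\in W$ with $\operatorname{div}\mathsf CDw=0$ in $\mathbb R^3_-$ equals $w(\mathsf C,F)$ for some $F$. If $\nabla w\in H^1(\mathbb R^3)$, one can take $F\in H^1(\mathbb R^3_+)$.*

(b) *For every $d\in\mathbb M\setminus\{0\}$ there is a smooth such $w$ with $\nabla w\in H^1(\mathbb R^3)$ and $d\cdot Dw(0)>0$.*

**Proof.** (a) Let $\rho=\operatorname{diag}(1,1,-1)$. The integral $\int_{\mathbb R^3_-}\mathsf CDw\cdot\nabla\varphi$ depends only on the trace of $\varphi$. So we may replace $\varphi$ by $\varphi\circ\rho$ in it. Hence
$$F(x)=a_0(Dw(x))+(\mathsf CDw)(\rho x)\,\rho,\qquad x\in\mathbb R^3_+,$$
has the required properties.

(b) Let $\Phi$ be the fundamental matrix of $-\operatorname{div}\mathsf CD$ that is homogeneous of degree $-1$. It is analytic off the origin, and $\hat\Phi(\xi)$ is invertible for $\xi\ne0$. The locally integrable function $d\cdot D(\Phi c)$ has Fourier transform $\mathrm i(d\xi)\cdot\hat\Phi(\xi)c$. So it is not identically zero for some $c\in\mathbb R^N$. By analyticity it is nonzero at some point $-y$ with $y\in\mathbb R^3_+$. Take $w=\pm(1-\chi)\Phi(\cdot-y)c$, where $\chi\in C_c^\infty(\mathbb R^3_+)$ equals $1$ near $y$. ∎

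### 4.2 A blow-up lemma

Fix two material laws $b_1,b_2$. By strong monotonicity, for each $e\in\mathbb M$ there is a unique strain of the form
$$\Theta(e)=e+c(e)\odot\nu\qquad\text{with}\qquad b_2(\Theta(e))\nu=b_1(e)\nu,$$
and $c(e)$ is continuous in $e$. Put $z^1(e,F)=z(b_1,e,F)$ and $z^2(e,F)=z(b_2,\Theta(e),F)$. Define
$$Z_F=\{e\in\mathbb M:Dz^1(e,F)=Dz^2(e,F)\text{ in }\mathbb R^3_+\},\qquad Z=\bigcap_FZ_F.$$
By Lemma 3(a) these sets are closed, and it suffices to intersect over $F\in C_c^\infty(\mathbb R^3_+)$.

**Lemma 5.** *Let $B_k$ be balls about $0$ with radii tending to infinity, and let $1_{O_k}\to1_{\mathbb R^3_-}$ in $L^1_{loc}$. Put $A_k^i=b_i$ on $O_k$ and $A_k^i=a_0$ elsewhere. Suppose that $v_k^i,z_k^i\in H^1(B_k)$ satisfy*
$$\operatorname{div}A_k^1(Dv_k^1)=\operatorname{div}A_k^2(Dv_k^2)\quad\text{in }B_k,\tag{4.2}$$
$$\operatorname{div}\big(A_k^i(Dv_k^i+Dz_k^i)-A_k^i(Dv_k^i)\big)=\operatorname{div}F_k\quad\text{in }B_k,\tag{4.3}$$
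$$D(v_k^1+z_k^1)=D(v_k^2+z_k^2)\quad\text{a.e. in }B_k\setminus O_k.\tag{4.4}$$
*Suppose further that $\|\nabla z_k^i\|_{L^2(B_k)}$ is bounded, that $F_k\to F\in L^2(\mathbb R^3_+)$ in $L^2_{loc}(\mathbb R^3)$, and that $\nabla v_k^i$ converges in $L^2_{loc}(\mathbb R^3)$ to a field that is constant on each half-space. Then the limit of $Dv_k^1$ in $\mathbb R^3_-$ belongs to $Z_F$.*

**Proof.** Let $e^i_\pm$ be the limits of $Dv_k^i$ in $\mathbb R^3_\pm$. After subtracting constants and passing to a subsequence, $z_k^i$ converges weakly in $H^1_{loc}$ and strongly in $L^2_{loc}$ to some $z^i\in W$.

Drop the index $i$ and put $g_k(\xi)=A_k(Dv_k+\xi)-A_k(Dv_k)$. Then $g_k(Dz)$ converges in $L^2_{loc}$ to the stress in (4.1) with $e=e_-$. Testing (4.3) with $\eta^2(z_k-z)$, for a cut-off $\eta$, gives
$$\begin{aligned}
c\int\eta^2|D(z_k-z)|^2\le{}&\int\eta^2(F_k-g_k(Dz))\cdot\nabla(z_k-z)\\
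&+\int(F_k-g_k(Dz_k))\cdot\big((z_k-z)\otimes\nabla\eta^2\big).
\end{aligned}$$
Both terms tend to zero. So $Dz_k\to Dz$ in $L^2_{loc}$, and (4.3) gives $z^i=z(b_i,e^i_-,F)$.

By (4.4), $e^1_++Dz^1=e^2_++Dz^2$ in $\mathbb R^3_+$. Since $Dz^i\in L^2$, it follows that $e^1_+=e^2_+$ and that $Dz^1=Dz^2$ there. The limit of $\nabla v_k^i$ is a gradient, so $e^i_--e^i_+\in\mathbb R^N\odot\nu$. Finally, (4.2) yields $b_1(e^1_-)\nu=b_2(e^2_-)\nu$. Hence $e^2_-=\Theta(e^1_-)$ and $e^1_-\in Z_F$. ∎

For $O_k=\mathbb R^3_-$, the definition of $\Theta$ shows that (4.2) is satisfied by the pair
$$\ell^1_e(x)=ex,\qquad\ell^2_e(x)=ex+c(e)\min(x_3,0).$$

### 4.3 Identification of the material law

**Proposition 2.** *Let $B$ be a ball about a regular point of $\Gamma_{t,1}$ such that $B\setminus\overline{\Omega_1}\subset G$ and $B\cap\overline{\Gamma_{s,2}}=\emptyset$. Suppose that $A_2(x,\cdot)$ equals one material law $b_2$ for a.e. $x\in B\cap\Omega_1$. Then $b_2=a_1$.*

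**Proof.** Put $b_1=a_1$. Shrink $B$ so that $\Gamma_1\cap B$ is a $C^2$ graph contained in $\Gamma_{t,1}$. The proof has five parts.

**(1)** *There is $C_0$ such that $Z_F$ meets $\{|e|\le C_0\}$ for every $F\in C_c^\infty(\mathbb R^3_+)$.*

We may assume $F\neq0$. All constants in this part are independent of $F$ and $\delta$. For small $\delta$, choose $m\ge c\delta^{-2}$ disjoint balls $B_\delta(x_l)$ with $x_l\in\Gamma_1$, inside a fixed compact subset of the smaller ball of Lemma 3(c). Put $r=\delta^{3/2}$.

In each ball use the coordinates $x=x_l+rQ_ly$, where $Q_l$ is a rotation with $Q_l\nu=n(x_l)$. A function $u$ becomes $r^{-1}u(x_l+rQ_ly)$, multiplied by $Q_l^T$ in case (E). By isotropy the material laws are unchanged.

Let $F_\delta$ be the field that becomes $F$ in each of these $m$ coordinate systems and vanishes outside the balls. For small $\delta$ it is supported in $G$, and
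$$\|F_\delta\|_{L^2}^2=mr^3\|F\|_{L^2}^2\to0.$$
Take the states $u^i$ of Lemma 2 for $F_\delta$, with multipliers $\sigma^i$. We freeze the friction forces and set
$$v^i=\mathcal A_i^{-1}(-\gamma_i^*\sigma^i),\qquad z^i=u^i-v^i.$$
Strong monotonicity gives $\|\nabla z^i\|_{L^2}^2\le Cmr^3\|F\|_{L^2}^2$. Once $\|F_\delta\|_{L^2}\le1$, Lemma 1 gives $\|v^i\|_{V_i}\le C$.

The functions $v^i$ solve the homogeneous equation in $B$. By Lemma 3(c) they are bounded in $H^2$ on both sides of $\Gamma_1$. The balls lie within distance $\delta$ of $\Gamma_1$, so the trace theorem on translates of the graph bounds the integral of $|\nabla v^i|^2$ over their union by $C\delta$. Averaging over $l$, we find one ball $B'=B_\delta(x_l)$ such that, for both $i$,
$$\int_{B'}|\nabla z^i|^2\le Cr^3\|F\|_{L^2}^2,\qquad\int_{B'\setminus\Gamma_1}|\nabla^2v^i|^2\le C\delta^2,\qquad\int_{B'}|\nabla v^i|^2\le C\delta^3.\tag{4.5}$$

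By the third bound, the means of $\nabla v^i$ over the two sides of $B'$ are bounded by some $C_0$. After scaling by $\delta^{-1}$, these sides are uniformly Lipschitz domains. So the second bound and the Sobolev–Poincaré inequality show that on each side $\nabla v^i$ differs from its mean by at most $C\delta$ in $L^6$.

In the variable $y$ this difference is at most $C\delta r^{-1/2}=C\delta^{1/4}$. The ball $B'$ has radius $\delta^{-1/2}$ in that variable, and $\nabla z^i$ is bounded in $L^2$ by the first bound in (4.5). Thus Lemma 5 applies along a sequence $\delta\to0$ and proves the claim.

**(2)** *The set $Z$ is nonempty.*

Let $F_1,\dots,F_q\in C_c^\infty(\mathbb R^3_+)$ and $\tau=(1,0,0)^T$. Put $F^k=\sum_lF_l(\cdot-kl\tau)$. By (1) there are $e_k\in Z_{F^k}$ with $|e_k|\le C_0$, and we may assume $e_k\to e$. For each $l$, apply Lemma 5 with
$$v_k^i=\ell^i_{e_k},\qquad z_k^i=z^i(e_k,F^k)(\cdot+kl\tau).$$
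The translated loads converge to $F_l$ in $L^2_{loc}$, so $e\in Z_{F_l}$. Hence the compact sets $Z_F\cap\{|e|\le C_0\}$ have the finite intersection property.

**(3)** *If $e\in Z$ and $F_0\in H^1(\mathbb R^3_+)$, then the trace of $e+Dz^1(e,F_0)$ from below lies in $Z$ at almost every point of the plane $x_3=0$.*

The functions $v^i=\ell^i_e+z^i(e,F_0)$ satisfy (4.2). By Lemma 3(b) their gradients are locally $H^1$ up to the plane from either side. At almost every point $x_0$ of the plane, such a function converges to its trace value in the $L^2$ mean over shrinking half-balls [10, Sections 4.8 and 5.3]. Fix such a point, and let $F$ be arbitrary. Put
$$z_r^i=z^i\big(e,F_0+F((\cdot-x_0)/r)\big)-z^i(e,F_0).$$
Then $\|\nabla z_r^i\|_{L^2}\le Cr^{3/2}\|F\|_{L^2}$. The functions $r^{-1}v^i(x_0+ry)$ and $r^{-1}z_r^i(x_0+ry)$ satisfy the hypotheses of Lemma 5 as $r\to0$, where (4.4) holds because $e\in Z$. So the trace value at $x_0$ lies in $Z_F$ for every $F$.

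**(4)** *We have $Z=\mathbb M$.*

Suppose $e_*\notin Z$. Let $e\in Z$ be a nearest point and put $d=e_*-e$. By Lemma 4 there is $F\in H^1(\mathbb R^3_+)$ such that $w=w(b_1'(e),F)$ satisfies $d\cdot Dw>0$ near $0$.

Put $w_\varepsilon=\varepsilon^{-1}z^1(e,\varepsilon F)$. By Lemma 3, $g=Dw_\varepsilon-Dw$ tends to zero in $L^2$ and is bounded in $H^1(\mathbb R^3_-)$. The inequality
$$\|g\|^2_{L^2(\{x_3=0\})}\le2\|g\|_{L^2(\mathbb R^3_-)}\|\partial_3g\|_{L^2(\mathbb R^3_-)}$$
shows that the traces converge almost everywhere along a sequence $\varepsilon\downarrow0$.

By (3) we can choose a point $x_0$ of the plane with $d\cdot Dw(x_0)>0$ at which the traces converge and $e+\varepsilon Dw_\varepsilon(x_0)\in Z$ for all $\varepsilon$ in this sequence. But then
$$|e_*-e-\varepsilon Dw_\varepsilon(x_0)|^2=|d|^2-2\varepsilon\,d\cdot Dw(x_0)+o(\varepsilon)<|d|^2$$
for small $\varepsilon$. This contradicts the choice of $e$.

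**(5)** *We have $b_1=b_2$.*

Let $p_i$ and, in case (E), $\kappa_i$ be the coefficients of $b_i$. Fix $t\ge0$. Take $e=t(0,1,0)$ in case (S) and $e=2^{-1/2}t\operatorname{diag}(1,-1,0)$ in case (E). Then $b_i(e)\nu=0$, so $\Theta(e)=e$. Put $\mathsf C_i=b_i'(e)$ and, for $h\in W$,
$$\mathcal E_i(h)=\min\Big\{\int_{\mathbb R^3_-}\mathsf C_iDw\cdot Dw:\ w\in W,\ w=h\text{ in }\mathbb R^3_+\Big\}.$$

By Lemma 4(a) the minimizer for $i=1$ is $w(\mathsf C_1,F)$ for some $F$. By (4) and Lemma 3(a), $w(\mathsf C_2,F)$ has the same strain in $\mathbb R^3_+$. Being in $L^6$, it equals $h$ there. So it is the minimizer for $i=2$. Testing the two linear equations with their solutions gives
$$\mathcal E_1(h)=\int_{\mathbb R^3_+}\big(F\cdot\nabla h-a_0(Dh)\cdot Dh\big)=\mathcal E_2(h).\tag{4.6}$$

Let $\phi=\exp(-|x_3|)\cos(x_1)\,c$, with $c=1$ in case (S) and $c=(0,1,0)^T$ in case (E). In $\mathbb R^3_-$ the field $D\phi$ is divergence free and orthogonal to $e$. In case (E) it is also trace free. Hence $\mathsf C_iD\phi=p_i(t)D\phi$.

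Put $h_R=\chi_R\phi$, where $\chi_R=\chi(x'/R)$ and $0\ne\chi\in C_c^\infty(\mathbb R^2)$. The norm $\|\nabla\chi_R\|_{L^2(\mathbb R^2)}$ does not depend on $R$. So $Dh_R=\chi_RD\phi+E_R$ with $E_R$ bounded in $L^2$. For $\zeta\in W$ vanishing in $\mathbb R^3_+$, integration by parts gives
$$\int_{\mathbb R^3_-}\mathsf C_iDh_R\cdot D\zeta=\int_{\mathbb R^3_-}\mathsf C_iE_R\cdot D\zeta-p_i(t)\int_{\mathbb R^3_-}(D\phi\,\nabla\chi_R)\cdot\zeta.$$
By Hardy's inequality $\|\zeta/x_3\|_{L^2}\le2\|\partial_3\zeta\|_{L^2}$, this is bounded in modulus by $C\|D\zeta\|_{L^2}$, uniformly in $R$. So the energy of $h_R$ exceeds the minimum only by $O(1)$, and
$$\mathcal E_i(h_R)=p_i(t)\int_{\mathbb R^3_-}\chi_R^2|D\phi|^2+O(R).$$
The integral is a positive multiple of $R^2$. By (4.6), $p_1(t)=p_2(t)$.

In case (E) it remains to compare the $\kappa_i$. Take $t=0$ and suppose, say, that $\kappa_1>\kappa_2$. Lemma 4(b) with $d=I$ gives a solution $w$ for $\mathsf C_1$ with $\operatorname{div}w\not\equiv0$ in $\mathbb R^3_-$. Then
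$$\mathcal E_2(w)\le\int_{\mathbb R^3_-}\mathsf C_2Dw\cdot Dw<\int_{\mathbb R^3_-}\mathsf C_1Dw\cdot Dw=\mathcal E_1(w),$$
contrary to (4.6). The case $\kappa_2>\kappa_1$ is symmetric. ∎

## 5 The identification theorem

Consider the following two conditions on a pair of models.

* **(I1)** $a_1=a_2$, and $\Omega_1=\Omega_2$ unless this common law is $a_0$.
* **(I2)** $\overline{\Gamma_{s,1}}=\overline{\Gamma_{s,2}}$.

Under (I2), almost every point of the common closure $\Sigma$ is a regular point of both slip zones. Near such a point $\Gamma_1$ and $\Gamma_2$ coincide with $\Sigma$, so $n_2=\theta n_1$ with $\theta(x)=\pm1$. This sign only records orientation, and $\theta=1$ if $\Omega_1=\Omega_2$.

Each $V_i$ then consists of the functions in $L^6\cap H^1_{loc}(\mathbb R^3\setminus\Sigma)$ with square integrable gradient and jump in $T$. Therefore (I1) and (I2) imply
$$V_1=V_2=:V,\qquad\mathcal A_1=\mathcal A_2=:\mathcal A,\qquad\gamma_1=\theta\gamma_2=:\gamma.\tag{5.1}$$

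We can now state the main result.

**Theorem 1.** *In either case (S) or (E), consider two models satisfying the assumptions of Section 2.2, with the same exterior law and the same kind of space $T$. They are indistinguishable if and only if* (I1) *and* (I2) *hold and*

* **(I3)** *for almost every $x\in\Sigma$ and every $s\in T(x)$,*
$$\beta(x,s):=\partial j_1(x,s)\cap\theta(x)\,\partial j_2(x,\theta(x)s)\ne\emptyset.$$

**Proof.** Parts (1)–(4) prove necessity and part (5) proves sufficiency.

**(1)** *We have $K_1=K_2=\mathbb R^3\setminus G$.*

Clearly $\partial G\subset K_1\cup K_2$. Suppose that $x\in\partial G$ lies in $K_1\setminus K_2$. Then $x\in\Gamma_1$. Choose a cylinder $U$ about $x$, disjoint from $K_2$, which $\Gamma_1$ splits into two connected parts. One part meets $G$. If $K_1=\overline{\Omega_1}$, it must be the outer one. In either case this part misses $K_1\cup K_2$, so it lies in $G$.

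If $U$ meets $\Gamma_{s,1}$, it contains a regular point of $\Gamma_{s,1}$. By Proposition 1 that point lies in $\overline{\Gamma_{s,2}}\subset K_2$, which is impossible. Otherwise $K_1=\overline{\Omega_1}$, so $a_1\ne a_0$, and $U$ contains a regular point of $\Gamma_{t,1}$. Since $A_2=a_0$ in $U$, Proposition 2 gives $a_1=a_0$, which is again impossible.

By symmetry, $\partial G\subset K_1\cap K_2$. Thus $G$ is open and closed in the connected set $\mathbb R^3\setminus K_i$, and equals it.

**(2)** *Conditions* (I1) *and* (I2) *hold.*

The set $K_i$ has empty interior exactly when $a_i=a_0$. If both laws equal $a_0$, the claim is (1). Otherwise neither does, and $\Omega_1=\operatorname{int}K_1=\Omega_2$. Proposition 1, applied in both directions, then gives (I2), because regular points are dense. Proposition 2 now applies at any regular point of $\Gamma_{t,1}$ and gives $a_1=a_2$. So (5.1) holds.

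**(3)** *Every load $\lambda_F$ has a common state $u$, with a multiplier $\sigma\in\beta(\cdot,\gamma u)$.*

Let $u^1,u^2$ be the states of Lemma 2. If $a_1=a_0$, then $G$ has full measure and $u^1=u^2$. Otherwise, test the difference of the state equations with an $H^1(\mathbb R^3)$ extension of $(u^1-u^2)|_{\Omega_1}$. This function has no jump, so $Du^1=Du^2$ in $\Omega_1$. Hence $\|u^1-u^2\|_V=0$.

It follows that $\gamma^*(\sigma^1-\theta\sigma^2)=0$. The set
$$\{\gamma\psi:\ \psi\in V,\ \psi=0\text{ in }\Omega_1\}\tag{5.2}$$
contains $Pg$ for every smooth $g$ supported near a regular point of $\Gamma_{s,1}$. It is therefore dense in $X$. Thus $\sigma^1=\theta\sigma^2$, which proves the claim.

**(4)** *Condition* (I3) *holds.*

With normalized surface measure, $\Gamma_{s,1}$ is a nonatomic probability space. So it carries independent standard Gaussian vectors $g_k$ with values in $\mathbb R^N$. By the density of (5.2), there are $\psi_k\in V$ vanishing in $\Omega_1$ with
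$$\|\gamma\psi_k-Pg_k\|_X\le2^{-k}.$$
In particular $\gamma\psi_k$ is bounded in $X$, although $\psi_k$ need not be bounded in $V$.

Let $(u_k,\sigma_k)$ be given by (3) for $F_k=a_0(D\psi_k)$. By (3.1) and Lemma 1, $u_k-\psi_k$ converges to some $z$ in $V$ along a subsequence. Along a further subsequence,
$$\gamma u_k(x)-P(x)g_k(x)\to\gamma z(x)\qquad\text{for a.e. }x.\tag{5.3}$$

This subsequence depends on the selected states, but not on $x$. So its members $g_k$ are still independent Gaussian vectors. By the second Borel–Cantelli lemma, for almost every $x$ they visit each ball with rational centre and radius infinitely often. For such $x$, (5.3) shows that every $s\in T(x)$ is a cluster point of $\gamma u_k(x)$.

For almost every $x$ we also have $\sigma_k(x)\in\beta(x,\gamma u_k(x))$ for all $k$. Since $\beta(x,\cdot)$ is locally bounded and has closed graph, $\beta(x,s)\ne\emptyset$.

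**(5)** *Conditions* (I1)–(I3) *are sufficient.*

Fix $f\in L^2(\omega)$. For $y\in X$, let $\mathcal N(y)$ be the set of $\sigma\in X$ with $\sigma\in\beta(\cdot,y)$ a.e. The multifunction $\beta(\cdot,y(\cdot))$ is measurable, being the intersection of two measurable compact-valued multifunctions. By (I3), measurable selection and (2.2), the set $\mathcal N(y)$ is nonempty. It is convex, and by (2.5) the graph of $\mathcal N$ is sequentially strongly-weakly closed.

Let $\pi_R$ be the radial retraction of $X$ onto the ball of radius $R$, and put $u(\sigma)=\mathcal A^{-1}(f-\gamma^*\sigma)$. The map $\sigma\mapsto\mathcal N(\pi_R\gamma u(\sigma))$ sends a sufficiently large closed ball of $X$ into itself. Its graph is weakly closed because $\gamma^*$ is compact. The Kakutani–Fan–Glicksberg theorem gives a fixed point.

At this point $\sigma\in\beta(\cdot,t\gamma u)$ for some $t\in(0,1]$. By (2.2), $\sigma\cdot\gamma u\ge-c_3|\gamma u|$. Testing with $u$ bounds $\|u\|_V$ independently of $R$. For large $R$ the retraction is therefore inactive, and $u\in\mathcal S_1(f)\cap\mathcal S_2(f)$. ∎

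**Corollary 1.** *Let two models be indistinguishable. Suppose that for almost every $x$ both sets $\partial j_i(x,s)$ are singletons for almost every $s$. Then* (I1) *and* (I2) *hold, and*
$$j_1(x,s)=j_2(x,\theta(x)s)\qquad\text{for a.e. }x\in\Sigma\text{ and all }s\in T(x).$$

**Proof.** By (I3), the two locally Lipschitz functions of $s$ have the same gradient almost everywhere. Both vanish at $0$. ∎

The extra hypothesis holds if $j_i(x,\cdot)$ is $C^1$ outside a closed null set, which allows zigzag laws with downward jumps. It also holds if $j_i(x,\cdot)+\frac{c_J}2|\cdot|^2$ is convex for some $c_J$. This is the pointwise form of the one-sided Lipschitz condition of [11], now with an arbitrarily large constant.

The hypothesis cannot simply be dropped. Let $E\subset\mathbb R$ be measurable, and let both $E$ and its complement meet every interval in positive measure. Then $j(s)=\int_0^s(2\cdot1_E-1)$ has $\partial j\equiv[-1,1]$. By Theorem 1 it is indistinguishable from $j=0$.

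**Remark.** For a known body $\Omega$, the conclusions (I1)–(I3) also follow from the boundary controls of [11], that is, from loads $q\in L^2(\Gamma)$ acting on the exterior trace. Suppose that each $q$ has states agreeing in $\omega'$, and hence in $\Omega^c$. Adding $\psi\in C_c^\infty(\Omega^c)$ gives such states for $q+L\psi$. If $(\varphi_1,\varphi_2)$ annihilates all these loads, then $\varphi_1+\varphi_2$ solves the homogeneous exterior Dirichlet problem and vanishes in $\Omega^c$. So these loads approximate every $f\in L^2(\omega)$, and the models are indistinguishable by Lemma 1.

## 6 An optimal control problem governed by the interface problem

We now fix $\Omega,\Gamma_s,\Gamma_t$ and take the pair $(a,j)$ as the control. Superpotentials that agree for almost every $x$ are identified. Let $U_{ad}$ be a compact metric space of such pairs with the following properties.

* The constants in (2.1) and (2.2) are uniform, and $\kappa$ stays in a compact subset of $(0,\infty)$.
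* The functions $j(x,\cdot)+\frac{c_J}2|\cdot|^2$ are convex, with one constant $c_J$ of arbitrary size.
* Convergence in $U_{ad}$ implies pointwise convergence of $a$ on $\mathbb M$ and of $J$ on $X$.

Let $(f_l)$ be a dense sequence in $L^2(\omega)$. Let $(a^\dagger,j^\dagger)\in U_{ad}$ be the true pair, and let $u_l^\dagger$ be any of its states for $f_l$. We are given data $y_1,\dots,y_m$ with $\|y_l-u_l^\dagger\|_{L^2(\omega')}\le\delta$. The problem $(\mathcal{OCP})_{m,\delta}$ reads
$$\begin{array}{ll}
\text{minimize}&\displaystyle\max_{1\le l\le m}\|u_l-y_l\|_{L^2(\omega')}\\[1ex]
\text{subject to}&(a,j)\in U_{ad},\quad u_l\in\mathcal S_{a,j}(f_l)\quad(1\le l\le m).
\end{array}$$

**Theorem 2.** *Under these assumptions $(\mathcal{OCP})_{m,\delta}$ has a solution. If $m_k\to\infty$ and $\delta_k\to0$, then every sequence of optimal controls for $(\mathcal{OCP})_{m_k,\delta_k}$ converges to $(a^\dagger,j^\dagger)$ in $U_{ad}$.*

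**Proof.** Let $(a_k,j_k)\to(a,j)$, and let $u_k\in\mathcal S_{a_k,j_k}(f)$ have multipliers $\sigma_k$. The bound of Lemma 1 is uniform, so $\sigma_k\rightharpoonup\sigma$ along a subsequence. Put $u=\mathcal A^{-1}(f-\gamma^*\sigma)$. Strong monotonicity, dominated convergence and the compactness of $\gamma^*$ give
$$c\|u_k-u\|_V\le\|\mathcal A_ku-\mathcal Au\|_{V^*}+\|\gamma^*(\sigma_k-\sigma)\|_{V^*}\to0.$$
The functionals $J_k$ are uniformly Lipschitz on bounded sets. So we can pass to the limit in
$$J_k(y)\ge J_k(\gamma u_k)+(\sigma_k,y-\gamma u_k)_X-\frac{c_J}2\|y-\gamma u_k\|_X^2\qquad\forall y\in X.$$
This gives $\sigma\in\partial J(\gamma u)$, and hence $u\in\mathcal S_{a,j}(f)$. Consequently the nonempty feasible set of $(\mathcal{OCP})_{m,\delta}$ is compact, and a solution exists.

The true pair with its states is feasible, so the optimal value is at most $\delta$. The optimal states of the $k$-th problem therefore satisfy
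$$\|u_l^k-u_l^\dagger\|_{L^2(\omega')}\le2\delta_k\qquad(l\le m_k).$$
Let $(a,j)$ be a cluster point of the optimal controls. By the first paragraph, for each $l$ it has a state for $f_l$ that equals $u_l^\dagger$ in $\omega'$. So it is indistinguishable from the true pair, and equals it by Corollary 1. Since $U_{ad}$ is compact, the whole sequence converges. ∎

## 7 Conclusions and an outlook

For the interface problems considered here, identification of the model does not require uniqueness of the state. One arbitrary equilibrium per remote control determines the slip zone, the material law, and the body whenever its material differs from the exterior one. Condition (I3) describes the remaining ambiguity in the friction law exactly, and this ambiguity disappears for the laws in Corollary 1.

Theorem 1 uses infinitely many controls of unbounded size, and Theorem 2 gives no rate of convergence. Quantitative stability under a bound on the controls is a natural next step. Our results also leave open inhomogeneous material laws, unilateral contact, and interfaces that are merely Lipschitz.
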